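\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dif}{\mathrm d}
\newcommand{\vpsi}{\bm\psi}
\newcommand{\vbeta}{\bm\beta}
\newcommand{\mG}{\bm G}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Signatures on a Grid: How Many Observations Does\\ In-Context Learning in Path Space Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
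Signature-based in-context learning (ICL) handles a whole class of path functionals with one feature map, and experiments suggest that it is robust to the observation grid. We ask how many observations of each path this requires at signature level $M$. For Brownian paths, we study the smallest fraction $\kappa$ of the variance of a level-$M$ functional that $n$ observations explain. On every grid, $\kappa$ is positive exactly when $n\ge M$. On the uniform grid in dimension at least two,
\[
 \log\frac1\kappa=(1+o(1))\,\frac{M^2}{2n}\,\log\min\{M,n/M\}
\]
as $M$ and $n/M$ tend to infinity, and no other grid improves the leading term. Thus $M$ observations identify every task, but order $M^2\log M$ are necessary and sufficient to retain a fixed share of every task. For scalar paths the logarithm disappears. The proof rests on a trace estimate for all facets of a high-dimensional simplex at once, a sampling inequality uniform in degree and dimension, and a nearly extremal functional built from weighted L\'evy areas.
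\end{abstract}

\section{Introduction}

\paragraph{Signatures and observation grids.}
\citet{cheng2026} construct a causal transformer that runs the Lasso in context on the level-$M$ signature of the input paths. Their guarantee depends on a restricted strong convexity (RSC) constant of the signature Gram matrix, and their diffusion examples are observed continuously. Their experiments use sampled paths and treat robustness to the grid empirically. Signatures beat the raw encoders on every grid tested, although the error rises from $0.160$ to $0.610$ when $32$ steps are reduced to $8$.

Some of such a loss is unavoidable, because the label depends on the path between observations. In ICL the task is not known when the grid is chosen, so one grid must serve all the functionals that the features represent. This leads to our question: \emph{how many observations of a path are needed to retain every signature functional of level $M$, and where should they be placed?}

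\paragraph{Discretized signatures.}
\citet{clark1980} showed that $n$ equally spaced observations leave a fraction $1/n$ of the variance of the L\'evy area unexplained. Rates at a fixed level are known for many Gaussian processes \citep{friz2014,huber2026}, and \citet{gusev2026} find the worst-case error for the area of Lipschitz paths. Two recent works are closest to ours. \citet{bourdon2026} prove that the pruned signature coordinates of an interpolated elliptic diffusion are linearly independent when the step is sufficiently small. \citet{abijaber2026} fix a Brownian signature expansion whose coefficients satisfy a growth condition, and bound its discretization error by $O(n^{-1/2})$ uniformly in $M$.

Our question concerns the error relative to the size of the target, uniformly over the coefficients. To pass from coordinatewise errors to relative errors, one divides by the least eigenvalue of the Gram matrix. That eigenvalue is at most $((M-1)!)^{-2}$, as the coordinate $\int_0^1t^{M-1}\dif W^1_t/(M-1)!$ shows, so this route asks for factorially many observations. We know of no earlier polynomial bound.

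\paragraph{Sampling polynomials.}
A univariate polynomial of degree $M$ that is bounded at $n$ equally spaced points can be as large as $\exp(\Theta(M^2/n))$ between them \citep{coppersmith1992}. Chebyshev points remove this growth. Signatures behave differently in two ways: the exponent gains a logarithm, and moving the points does not help.

\paragraph{Our work.}
We answer the question for Brownian paths.
\begin{itemize}
\item Every level-$M$ task is identifiable from a grid with $n$ steps if and only if $n\ge M$, wherever the nodes lie. The same threshold governs linear independence of the interpolated signature.
\item In dimension at least two, we determine the exponent of the worst-case loss with its leading constant (Theorem~\ref{thm:main}). The transition occurs at $n\asymp M^2\log M$, and the uniform grid is asymptotically optimal. For scalar paths on the uniform grid it occurs at $n\asymp M^2$.
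\item The loss limits every path encoder, and conditional expectations of the signature attain the limit. Substituting the signature of the linear interpolation for the true one is less accurate: uniform relative accuracy then requires at least order $M^3$ equally spaced observations.
\end{itemize}

\section{Preliminaries}

Throughout, $c,C>0$ are absolute constants that may change from line to line. For a real vector or multi-index $g$ we write $|g|=\sum_ig_i$. For a random variable, $\norm f^2=\E f^2$.

\subsection{Signature Features and Grids}

Let $W$ be a standard Brownian motion in $\R^d$ on $[0,1]$, and put $W^0_t=t$. The signature coordinate of a word $i_1\cdots i_l$ over $\{0,\dots,d\}$ is the iterated Stratonovich integral of $W^{i_1},\dots,W^{i_l}$. As in \citet{cheng2026}, the pruned signature $\vpsi(W)\in\R^P$, $P=(d+1)^M$, lists the constant $1$ and the coordinates of the words of length at most $M$ that do not end in $0$. Set
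\[
 \mathcal S_M=\{\vbeta^\top\vpsi(W):\vbeta\in\R^P\}.
\]
A \emph{grid} $\pi$ with $n$ steps is a deterministic partition of $[0,1]$ into consecutive intervals $J_1,\dots,J_n$ of positive length. The uniform grid is $\pi_n$. We write $\E_\pi$ for conditional expectation given the values of $W$ at the nodes, and $W^\pi$ for the linear interpolation of these values.

\subsection{Signature Functionals as Polynomials on Simplices}

Let $\Delta_k=\{0<t_1<\dots<t_k<1\}$, with Lebesgue measure. We also describe its points by their gaps $g_i=t_{i+1}-t_i$, $0\le i\le k$, where $t_0=0$ and $t_{k+1}=1$. For $p:\Delta_k\to(\R^d)^{\otimes k}$, let $I_k(p)$ be the iterated It\^o integral with kernel $p$. Integrals of different orders are orthogonal, and $\norm{I_k(p)}^2=\int_{\Delta_k}\norm p_2^2$.

A grid cuts $\Delta_k$ into \emph{cells} $\Delta_k\cap(J_{j_1}\times\dots\times J_{j_k})$, with $j_1\le\dots\le j_k$. A cell with distinct indices is called a \emph{box}. On each cell, let $\Pi p$ be the average of $p$, symmetrized over each group of tensor slots that share an interval. The following facts are standard.

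\begin{lemma}[Chaos representation]\label{lem:chaos}
The coordinates of $\vpsi(W)$ are linearly independent, and $\mathcal S_M$ consists of the sums $\sum_{k=0}^MI_k(p_k)$ in which $p_k$ is a polynomial of degree at most $M-k$. Moreover, $\E_\pi I_k(p)=I_k(\Pi p)$.
\end{lemma}

\begin{proof}
The It\^o integral along the word $0^{a_0}i_10^{a_1}\cdots i_k0^{a_k}$ has kernel $\prod_l(g_l^{a_l}/a_l!)\,e_{i_1}\otimes\dots\otimes e_{i_k}$. The pruned words give the monomials in $g_0,\dots,g_{k-1}$ of degree at most $M-k$, which form a basis. Conversion from Stratonovich to It\^o form adds only shorter words, so it is a triangular change of basis. Finally, $\Pi$ is an orthogonal projection. The integrals of the kernels in its range are the combinations of Hermite polynomials of total degree $k$ in the normalized increments. Over all $k$, these span the square-integrable functions of the observations.
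\end{proof}

We also use the $L^2$ Bernstein inequality on a simplex \citep[see][]{ge2023}. If $T$ is a $k$-dimensional simplex with vertices $v_i$ and barycentric coordinates $b_i$, and $\deg p\le r$, then
\begin{equation}\label{eq:bernstein}
 \sum_{i=0}^k\int_Tb_i\,\big((v_i-t)\cdot\nabla p\big)^2\le r(r+k)\int_Tp^2 .
\end{equation}
Indeed, the left side is the quadratic form of the Jacobi operator $-\sum_{i,j=1}^k\partial_i(b_i\delta_{ij}-b_ib_j)\partial_j$, whose eigenvalue on the orthogonal polynomials of degree $l$ is $l(l+k)$.

\section{Theory of Signature-Based ICL on a Grid}

\subsection{Problem Formulation}

A task is a functional $f=\vbeta^\top\vpsi\in\mathcal S_M$. The $N$ demonstration paths $W^{(i)}$ and the query are independent Brownian motions, for instance the increments of one trajectory over successive unit intervals. The labels are $Y_i=f(W^{(i)})+\xi_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. Each demonstration path is recorded only on $\pi$.

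\begin{definition}[Grid efficiency]
The efficiency of $\pi$ at level $M$ is
\[
 \kappa_M(\pi)=\min_{0\ne f\in\mathcal S_M}\frac{\norm{\E_\pi f}^2}{\norm f^2}.
\]
\end{definition}

By Lemma~\ref{lem:chaos}, a centered $f$ attains the minimum, so $\kappa_M(\pi)$ is a worst-case $R^2$. It is unchanged if $W$ is given a constant drift and a nondegenerate covariance, since this alters neither $\mathcal S_M$ nor the observed $\sigma$-field.

Define the \emph{conditional signature} $\vpsi_\pi=\E_\pi\vpsi(W)$. By Chen's identity, it is computed from a product of $n$ expected signatures of Brownian bridges. Such conditional expectations are familiar in numerical analysis \citep{clark1980,foster2020}. With $\mG=\E[\vpsi\vpsi^\top]$ and $\mG_\pi=\E[\vpsi_\pi\vpsi_\pi^\top]$, the efficiency is the best constant in
\begin{equation}\label{eq:gram}
 \kappa_M(\pi)\,\mG\preceq\mG_\pi\preceq\mG .
\end{equation}
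In particular, if $\mG$ satisfies RSC with constant $\alpha$ on some cone, then $\mG_\pi$ satisfies it with constant $\kappa_M(\pi)\alpha$.

\subsection{The Efficiency of a Grid}

For $n\ge M\ge1$, put
\[
 \Lambda=1+\log\min\{M,n/M\}.
\]

\begin{thm}[Sharp law for grid efficiency]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $M\ge1$.
\begin{enumerate}[(1)]
\item For $d\ge1$ and every grid $\pi$ with $n$ steps, $\kappa_M(\pi)>0$ if and only if $n\ge M$.
\item For $d\ge1$ and $n\ge M$, the uniform grid satisfies
\[
 \kappa_M(\pi_n)\ge\exp\Big(-\frac{M^2}{2n}\big(\Lambda+C\sqrt\Lambda\big)\Big).
\]
\item For $d\ge2$ and $n\ge M$, every grid $\pi$ with $n$ steps satisfies
\[
 \kappa_M(\pi)\le\exp\Big(-\frac{M^2}{2n}\big(\Lambda-C\log(1+\Lambda)\big)\Big).
\]
\end{enumerate}
\end{thm}

For $d\ge2$ the two exponents agree to leading order whenever $\Lambda\to\infty$, uniformly in $d$. In particular, the transition has an explicit profile: for $x>0$, as $M\to\infty$,
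\begin{equation}\label{eq:profile}
 \frac n{M^2\log M}\to x\qquad\Longrightarrow\qquad\kappa_M(\pi_n)\to e^{-1/(2x)} .
\end{equation}
Hence the least number of steps of any grid with efficiency at least $\rho\in(0,1)$ is asymptotic to $M^2\log M/(2\log(1/\rho))$.

The logarithm has an informal explanation. When two integration times fall in the same interval, the grid loses the part of the kernel that is antisymmetric in them. Among $M$ uniform times there are about $M^2/(2n)$ such coincidences. The time letters supply a polynomial weight that can make short gaps more likely. Near $g_i=0$, the energy in \eqref{eq:bernstein} is that of a radial function in the plane, where a logarithmic spike costs little. Placing one at many gaps multiplies the number of coincidences by about $\Lambda$, and no polynomial does better.

\subsection{Consequences for In-Context Learning}

The propositions in this and the next subsection are proved in Appendix~\ref{app:consequences}. Write $\kappa=\kappa_M(\pi)$, and let $\Phi$ be the standard normal distribution function.

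\begin{prop}\label{prop:icl}
\begin{enumerate}[(1)]
\item Suppose that the query is also recorded on $\pi$. There is a centered task $f\ne0$ on which every learner has mean squared error at least $(1-\kappa)\norm f^2$, for every $N$.
\item If $n\ge M$, then $\widehat\vbeta=N^{-1}\mG_\pi^{-1}\sum_iY_i\vpsi_\pi(W^{(i)})$ satisfies
\[
 \E\big[(\widehat\vbeta-\vbeta)^\top\mG(\widehat\vbeta-\vbeta)\big]\le\frac{P(\sigma^2+9^M\norm f^2)}{\kappa N}.
\]
If $n<M$, there is $f\ne0$ such that the demonstrations have the same law under $f$ and $-f$.
\item The least average error probability of a test between the tasks $f/\sqrt N$ and $-f/\sqrt N$ tends to $\Phi(-\norm{\E_\pi f}/\sigma)$ as $N\to\infty$. With continuous observation the limit is $\Phi(-\norm f/\sigma)$.
\end{enumerate}
\end{prop}

By (2), demonstrations with only $M$ observations each suffice, as $N\to\infty$, to learn the best predictor $\vbeta^\top\vpsi_{\pi'}$ for a query on any other grid $\pi'$. In particular, the bound in (1) is attained in the limit. By (3), $1/\kappa$ is exactly the worst-case factor by which sampling lengthens the context needed to tell two weak opposite tasks apart.

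\subsection{Scalar Paths and Linear Interpolation}

Scalar paths have no L\'evy area, and their transition has no logarithm.

\begin{prop}\label{prop:scalar}
If $d=1$, then $1-CM^4/n^2\le\kappa_M(\pi_n)\le Cn/M^2$.
\end{prop}

In practice one usually computes the signature of the interpolated path. For increments with a density, the first part below replaces the small-step condition of \citet{bourdon2026} by an exact count.

\begin{prop}\label{prop:interp}
\begin{enumerate}[(1)]
\item Let $X$ be a process whose increments on a grid $\pi$ with $n$ steps have a joint density. The coordinates of $\vpsi(X^\pi)$ are linearly independent if and only if $n\ge M$.
\item For every $M\ge3$ there is $\vbeta\ne0$ such that, for all $n$,
\[
 \norm{\vbeta^\top\vpsi(W^{\pi_n})-\vbeta^\top\vpsi(W)}\ge c\min\{M,M^3/n\}\,\norm{\vbeta^\top\vpsi(W)}.
\]
\end{enumerate}
\end{prop}

For $M^2\log M\ll n\ll M^3$, the worst relative error therefore tends to zero for the conditional signature and to infinity for the interpolated one. The error exhibited in (2) is a bias that depends on $n$. It matters when coefficients are carried from one grid to another.

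\section{Proof of Theorem~\ref{thm:main}}

In Steps I--III we fix $1\le k\le M$ and a real polynomial $p$ on $\Delta_k$ of degree at most $r=M-k$. Define
\[
 D_\pi(p)=\sum_{\text{boxes }B}\frac1{\operatorname{vol}B}\Big(\int_Bp\Big)^2,
 \qquad
 Q_p(s)=\int_{\Delta_k}p^2\prod_{i=1}^{k-1}\min\{1,g_i/s\},
\]
and $Q_p(0)=\int_{\Delta_k}p^2$. The factor $\min\{1,g_i/s\}$ is the probability that a randomly shifted grid of step $s$ separates $t_i$ from $t_{i+1}$. We compare $Q_p(0)$ with $Q_p(1/n)$, which produces the leading term, and then $Q_p(1/n)$ with $D_{\pi_n}(p)$.

\subsection{Step I: Box Averages Determine the Kernel}

\begin{lemma}\label{lem:boxes}
If $\pi$ has at least $M$ steps and $D_\pi(p)=0$, then $p=0$.
\end{lemma}

\begin{proof}
Suppose $p\ne0$, and let $t^a$ be a monomial of $p$ of maximal degree. Since $|a|+k\le M$, we can choose $k$ disjoint blocks of intervals, ordered from left to right, such that the $l$-th block has $a_l+1$ intervals. A nonzero univariate polynomial of degree at most $a_l$ cannot have mean zero on all of them. So there is a step function $u_l$ on the $l$-th block with $\int u_lt^j=0$ for $j<a_l$ and $\int u_lt^{a_l}=1$. Every other monomial $t^b$ of $p$ has $b_l<a_l$ for some $l$. Hence $\int p\prod_lu_l(t_l)$ is the coefficient of $t^a$. It is also a combination of integrals over boxes, which gives a contradiction.
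\end{proof}

\subsection{Step II: Mass Near the Facets}

\begin{lemma}[Boundary layer]\label{lem:boundary}
If $n\ge8M$, then
\[
 Q_p(0)\le\exp\Big(\frac{M^2}{2n}\big(\Lambda+C\sqrt\Lambda\big)\Big)Q_p(1/n).
\]
\end{lemma}

The sharp trace constant for a single facet is $(r+1)(r+k)$ \citep{warburton2003}, and summing it over the facets gives order $M^3$. The proof in Appendix~\ref{app:boundary} obtains $M^2\Lambda$ by charging all facets to the single energy \eqref{eq:bernstein}.

\subsection{Step III: From Integrals to Box Averages}

\begin{lemma}[Sampling inequality]\label{lem:sampling}
There is an absolute constant $C_0\ge8$ such that
\begin{align*}
 Q_p(1/n)&\le\exp\big(CM^2\sqrt\Lambda/n\big)\,D_{\pi_n}(p)&&\text{if }n\ge C_0M,\\
 Q_p(0)&\le e^{CM}D_{\pi_n}(p)&&\text{if }M\le n<C_0M.
\end{align*}
\end{lemma}

When $n\ll M^2$, the polynomial can vary greatly inside one box, so a Poincar\'e inequality is not enough. Appendix~\ref{app:sampling} inverts the averaging exactly and estimates the inverse in the Laguerre basis.

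\subsection{Step IV: A Nearly Invisible Task}

\begin{lemma}[Nearly extremal functional]\label{lem:extremal}
There is an absolute constant $\Lambda_0$ with the following property. If $d\ge2$ and $\Lambda\ge\Lambda_0$, then there is $0\ne f\in\mathcal S_M$ such that, for all grids $\pi$ with $n$ steps,
\[
 \norm{\E_\pi f}^2\le\exp\Big(-\frac{M^2}{2n}(\Lambda-C\log\Lambda)\Big)\norm f^2 .
\]
\end{lemma}

The construction is in Appendix~\ref{app:extremal}. The same $f$ works for all grids with $n$ steps, so choosing the nodes at random, independently of the path, does not help either.

\subsection{Completing the Proof}

Let $f=\sum_kI_k(p_k)\in\mathcal S_M$. No symmetrization takes place on a box, so Lemma~\ref{lem:chaos} gives
\[
 \norm f^2=p_0^2+\sum_pQ_p(0),\qquad\norm{\E_\pi f}^2\ge p_0^2+\sum_pD_\pi(p),
\]
where $p$ runs over the entries of $p_1,\dots,p_M$. If $n\ge M$, Lemma~\ref{lem:boxes} shows that $\E_\pi$ is injective on the finite-dimensional space $\mathcal S_M$. If $n<M$, some nonzero polynomial $p$ of degree less than $M$ has mean zero on every $J_j$, and then $\E_\pi\int p\,\dif W^1=0$. This proves (1).

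For $n\ge C_0M$, part (2) follows from Lemmas~\ref{lem:boundary} and~\ref{lem:sampling}. For $n<C_0M$ it follows from the second bound of Lemma~\ref{lem:sampling}, because $M\le C_0M^2/n$. Part (3) is Lemma~\ref{lem:extremal} when $\Lambda\ge\Lambda_0$. For smaller $\Lambda$, the claimed bound is at least one if $C$ is large enough. \qed

\section{Conclusion}

When one grid must serve every task, the signature level dictates the sampling frequency. For multivariate Brownian paths, $M$ observations identify all level-$M$ tasks, and order $M^2\log M$ observations preserve them, with the profile \eqref{eq:profile}. These are worst-case statements, and a particular task may need far fewer observations. We have not proved that order $M^3$ observations suffice for the interpolated signature, and the efficiency law for other diffusions remains open.

\begin{thebibliography}{99}
\bibitem[Abi Jaber et~al.(2026)]{abijaber2026} E.~Abi Jaber, D.~Bastide, R.~P\'echeul, and C.~Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.
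\bibitem[Bourdon et~al.(2026)]{bourdon2026} A.~Bourdon, B.~Jourdain, and H.~Andr\`es. Linear independence properties of the signature components of time-augmented stochastic processes. arXiv:2601.10545, 2026.
\bibitem[Cheng et~al.(2026)]{cheng2026} Z.~Cheng, X.~Guo, and B.~Hambly. Transformers with signatures: Towards universal in-context learning in path space. arXiv:2611.31439, 2026.
\bibitem[Clark and Cameron(1980)]{clark1980} J.~M.~C. Clark and R.~J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Stochastic Differential Systems}, pages 162--171. Springer, 1980.
\bibitem[Coppersmith and Rivlin(1992)]{coppersmith1992} D.~Coppersmith and T.~J. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.}, 23:970--983, 1992.
\bibitem[Duren(1970)]{duren1970} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
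\bibitem[Foster et~al.(2020)]{foster2020} J.~Foster, T.~Lyons, and H.~Oberhauser. An optimal polynomial approximation of Brownian motion. \emph{SIAM J. Numer. Anal.}, 58:1393--1421, 2020.
\bibitem[Friz and Riedel(2014)]{friz2014} P.~Friz and S.~Riedel. Convergence rates for the full Gaussian rough paths. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50:154--194, 2014.
\bibitem[Ge and Xu(2023)]{ge2023} Y.~Ge and Y.~Xu. Sharp Bernstein inequalities on simplex. arXiv:2307.01839, 2023.
\bibitem[Gusev et~al.(2026)]{gusev2026} R.~Gusev, E.~Romanenkova, and A.~Zaytsev. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887, 2026.
\bibitem[Huber(2026)]{huber2026} F.~Huber. Weak and strong discretization errors for signatures of Gaussian processes, and optimal estimation of expected signatures under weak dependence. arXiv:2611.08588, 2026.
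\bibitem[Janson(1997)]{janson1997} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Le Cam and Yang(1988)]{lecam1988} L.~Le Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}, 16:483--520, 1988.
\bibitem[Moser(1971)]{moser1971} J.~Moser. A sharp form of an inequality by N.~Trudinger. \emph{Indiana Univ. Math. J.}, 20:1077--1092, 1971.
\bibitem[Trefethen(2013)]{trefethen2013} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[van der Vaart(1998)]{vaart1998} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Warburton and Hesthaven(2003)]{warburton2003} T.~Warburton and J.~S. Hesthaven. On the constants in $hp$-finite element trace inverse inequalities. \emph{Comput. Methods Appl. Mech. Engrg.}, 192:2765--2773, 2003.
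\end{thebibliography}

\appendix

\section{Polynomial Inequalities on the Simplex}

Let $\gamma_1,\dots,\gamma_{k-1}$ be independent and uniform on $[0,1]$, and let $\gamma_0=\gamma_k=0$. For $(k-1)s<1$, the set $T(s\gamma)=\{g\in\Delta_k:g_i\ge s\gamma_i\text{ for all }i\}$ is a simplex, and
\begin{equation}\label{eq:mixture}
 Q_p(s)=\E\int_{T(s\gamma)}p^2 .
\end{equation}

\subsection{The Boundary Layer}\label{app:boundary}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
We may assume $k\ge2$ and $p\ne0$. Write $Q=Q_p$ and $\Lambda_s=1+\log\min\{M,1/(Ms)\}$. We will prove
\begin{equation}\label{eq:gronwall}
 -Q'(s)\le\frac{M^2}2\big(\sqrt{\Lambda_s}+C\big)^2Q(s),\qquad0<s\le\frac1{8M}.
\end{equation}
For $s\le1/n$ we have $\Lambda_s\le\Lambda+\log(1/(ns))$, so the mean of $\Lambda_s$ over $(0,1/n)$ is at most $\Lambda+1$. Integrating \eqref{eq:gronwall} and applying Jensen's inequality then proves the lemma.

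\paragraph{Reduction to rays.}
Fix $1\le i<k$ and condition on $(\gamma_j)_{j\ne i}$. Put $\ell=1-s\sum_{j\ne i}\gamma_j$, so that $\ell\ge1-Ms\ge7/8$. Use the coordinates
\[
 g_i=x\in[0,\ell],\qquad g_j=s\gamma_j+(\ell-x)y_j\quad(j\ne i),\qquad y\in\Delta_{k-1}.
\]
The volume element is $\ell^{k-1}\omega(x)\,\dif x\,\dif y$, where $\omega(x)=(1-x/\ell)^{k-1}$. Let $\langle\cdot\rangle_i$ denote integration against $\ell^{k-1}\dif y$, followed by expectation over $(\gamma_j)_{j\ne i}$. Write $F(x)$ for $p$ along the ray with fixed $y$, and put $\omega_1=(\ell-x)^2\omega$. Let $\chi(x)=\E(x-s\gamma_i)_+$, which equals $x^2/(2s)$ for $x\le s$ and $x-s/2$ for $x\ge s$. Define
\[
 \mathcal A=\int_0^\ell\min\{1,x/s\}\,\omega F^2,\qquad
 \mathcal E=\int_0^\ell\chi\,\omega_1F'^2,\qquad
 \mathcal B=\int_0^s\frac{2x}{s^2}F^2 .
\]
Then
\begin{equation}\label{eq:three}
 \langle\mathcal A\rangle_i=Q(s),\qquad-2Q'(s)\le\sum_i\langle\mathcal B\rangle_i,\qquad\sum_i\langle\mathcal E\rangle_i\le M^2Q(s).
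\end{equation}
The first two relations follow from the definition of $Q$ and from $\omega\le1$. For the third, apply \eqref{eq:bernstein} on $T(s\gamma)$ and average over $\gamma$. On that simplex $b_i\ge x-s\gamma_i$. The vertex $v_i$ is the point $x=\ell$, which does not depend on $\gamma_i$, and $(v_i-t)\cdot\nabla p=(\ell-x)F'(x)$.

\paragraph{The estimate on one ray.}
For $x\le1/(2M)$ we have
\[
 \omega^{-1}\le\omega_1^{-1}\le1+CM(s+x)\le C.
\]
Hence some $x_1\in[1/(4M),1/(2M)]$ satisfies $F(x_1)^2\le CM\mathcal A$. Put $\bar s=\max\{s,1/(8M^2)\}$. By Cauchy--Schwarz,
\[
 (F(x_1)-F(\bar s))^2\le\mathcal E\int_{\bar s}^{x_1}\frac{1+CMx}{x-s/2}\,\dif x\le(\Lambda_s+C)\,\mathcal E .
\]
We also claim that
\begin{equation}\label{eq:hardy}
 \frac1s\int_0^s(F-F(\bar s))^2\le C\mathcal E .
\end{equation}
If $\bar s=s$, this follows from Hardy's inequality $\int_0^s(F-F(s))^2\le4\int_0^sx^2F'^2$. Otherwise, consider $G=\omega_1F'^2$, a polynomial of degree at most $2M$ that is nonnegative on $[0,\ell]$. By Markov's inequality for derivatives, $G\ge\frac12\max_{[0,\ell]}G$ on a subinterval of length $c/M^2\le\bar s$. The function $\chi$ is increasing, and $\chi(x)\ge4M^2x^2$ on $[0,\bar s]$. Thus $\mathcal E\ge cM^{-4}\max G$. It follows that $|F'|\le CM^2\sqrt{\mathcal E}$ on $[0,\bar s]$, which proves \eqref{eq:hardy}.

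Since $2x/s^2$ is a probability density on $[0,s]$ bounded by $2/s$, the three estimates combine to give
\[
 \sqrt{\mathcal B}\le C\sqrt{M\mathcal A}+\big(\sqrt{\Lambda_s}+C\big)\sqrt{\mathcal E}.
\]
Minkowski's inequality for the measure $\sum_i\langle\cdot\rangle_i$ and \eqref{eq:three} now yield $\sqrt{-2Q'}\le M(\sqrt{\Lambda_s}+C)\sqrt Q$. This is \eqref{eq:gronwall}.
\end{proof}

\subsection{The Sampling Inequality}\label{app:sampling}

Write $(x)_j=x(x-1)\cdots(x-j+1)$. For polynomials in $g\in\R^{k+1}$, define linear operators by
\[
 \mathsf Au(g)=\E\,u\Big(g+\sum_{i=1}^k\big(U_ie_{i-1}+(1-U_i)e_i\big)\Big),\qquad
 \mathsf Bg^a=\prod_{i=0}^k(g_i)_{a_i},
\]
where the $U_i$ are independent and uniform on $[0,1]$. Both operators preserve the homogeneous part of highest degree, so they are invertible. For $q$ homogeneous of degree $r$, write
\begin{equation}\label{eq:components}
 (\mathsf A^{-1}\mathsf Bq)(g+\gamma)=\sum_{j=0}^rq_j^\gamma(g),
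\end{equation}
where $q_j^\gamma$ is homogeneous of degree $r-j$ and $q_0^\gamma=q$. Let $\norm\cdot_*$ be the norm of $L^2(\R_+^{k+1},e^{-|g|}\dif g)$.

\begin{lemma}[Inverse averaging]\label{lem:laguerre}
There is an absolute constant $\epsilon_0\in(0,1/2)$ such that, for $0<\epsilon\le\epsilon_0$ and all $j$,
\[
 \big(\E\norm{q_j^\gamma}_*^2\big)^{1/2}\le\epsilon^{-j}\exp\big(CM\epsilon\sqrt{\log(1/\epsilon)}\big)\norm q_* .
\]
With $\gamma$ replaced by $0$, we have $\norm{q_j^0}_*\le e^{CM}\norm q_*$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be complex, with $0<|\epsilon|\le\epsilon_0$. Let $\mathsf R$ be the linear operator that sends a homogeneous polynomial $u$ of any degree to $\sum_j\epsilon^ju_j^\gamma$. Put
\[
 \tau=K|\epsilon|\sqrt{\log(1/|\epsilon|)},\qquad\rho=1-\tau .
\]
The absolute constant $K\ge1$ is chosen below, and $\epsilon_0$ is then taken small enough that $\tau\le1/2$. It suffices to prove
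\begin{equation}\label{eq:Rbound}
 \E\norm{\mathsf Rq}_*^2\le e^{CM\tau}\norm q_*^2,
\end{equation}
because the mean of the left side over $\arg\epsilon$ is $\sum_j|\epsilon|^{2j}\E\norm{q_j^\gamma}_*^2$.

\paragraph{Generating functions.}
The products $L_a$ of Laguerre polynomials are orthonormal for $\norm\cdot_*$, and
\[
 \mathcal L_z:=\sum_aL_a(g)z^a=\prod_{i=0}^k(1-\lambda_i)e^{\lambda_ig_i},\qquad\lambda_i=\frac{z_i}{z_i-1}.
\]
As formal power series,
\[
 \mathsf Be^{\lambda\cdot g}=\prod_i(1+\lambda_i)^{g_i},\qquad
 \mathsf Ae^{\mu\cdot g}=e^{\mu\cdot g}\prod_{i=1}^k\frac{e^{(\mu_{i-1}+\mu_i)/2}}{h(\mu_{i-1}-\mu_i)},\qquad h(u)=\frac{u/2}{\sinh(u/2)} .
\]
Set $\mu_i=\log(1+\epsilon\lambda_i)$, $\nu_i=\mu_i/\epsilon$ and $w_i=\nu_i/(\nu_i-1)$. Since $\mathsf Ru(g)=(\mathsf A^{-1}\mathsf B[u(\epsilon\,\cdot)])(g/\epsilon+\gamma)$, we obtain $\mathsf R\mathcal L_z=\Omega_\gamma(z)\mathcal L_w$, where
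\[
 \Omega_\gamma=\prod_{i=1}^kh(\mu_{i-1}-\mu_i)\ \prod_{i=0}^k\frac{(1-\lambda_i)e^{-\mu_i/2}}{1-\nu_i}\ \prod_{i=1}^{k-1}e^{\mu_i(\gamma_i-1/2)} .
\]

\paragraph{Bounds on $w$ and $\Omega_\gamma$.}
Consider one coordinate, with $|z|\le\rho$. Then $|\epsilon\lambda|\le|\epsilon|/\tau\le(\log(1/\epsilon_0))^{-1/2}$ is small. Hence $|\mu|\le2|\epsilon\lambda|\le1$ and
\[
 \Big|\frac1w-\frac1z\Big|=|\epsilon|\,\Big|\frac1{\log(1+\epsilon\lambda)}-\frac1{\epsilon\lambda}\Big|\le|\epsilon|<\tau .
\]
So $z\mapsto w$ maps $\{|z|\le\rho\}$ holomorphically into the unit disc and fixes $0$. Next,
\[
 (1-\lambda)e^{-\mu/2}-(1-\nu)=(e^{-\mu/2}-1)-\nu\big(h(\mu)^{-1}-1\big)=\nu\cdot O(|\epsilon|+|\mu|^2),
\]
and $|\nu/(1-\nu)|=|w|<1$. We also have $|h(\mu-\mu')|\le1+C|\mu|^2+C|\mu'|^2$. Finally, $\gamma_i-1/2$ is centered, so $\E|e^{\mu(\gamma_i-1/2)}|^2\le1+C|\mu|^2$. For $\zeta$ on the unit torus $\T^{k+1}$, these bounds give
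\begin{equation}\label{eq:weight}
 \E|\Omega_\gamma(\rho^2\zeta)|^2\le\prod_{i=0}^k\mathcal V(\zeta_i),\qquad
 \mathcal V(\zeta)=1+C_1|\epsilon|+\frac{C_1|\epsilon|^2}{|1-\rho^2\zeta|^2},
\end{equation}
where $C_1\ge1$ does not depend on $K$. Take $K^2=2C_1$.

\paragraph{A weighted estimate on the circle.}
Let $G=\sum_aG_az^a$ belong to the Hardy space $H^2$, whose norm is the $\ell^2$ norm of the coefficients. By Cauchy--Schwarz,
\[
 \sup_{\zeta\in\T}|G(\rho\zeta)|^2\le2\log(1/\tau)\sum_a(a+1)\rho^a|G_a|^2 .
\]
For the normalized measure on $\T$, we have $\int|1-\rho^2\zeta|^{-2}\le1/\tau$. By the choice of $K$, $2C_1|\epsilon|^2\log(1/\tau)/\tau\le\tau$. Therefore
\begin{equation}\label{eq:circle}
 \int_\T\mathcal V(\zeta)|G(\rho\zeta)|^2\le\sum_a\rho^a\big(1+C_1|\epsilon|+\tau(a+1)\big)|G_a|^2\le(1+C\tau)\norm G_{H^2}^2,
\end{equation}
where we used $\rho^a(1+\tau a)\le1$. This bounds the norm of an operator between Hilbert spaces. It therefore tensorizes to $k+1$ variables, with constant $(1+C\tau)^{k+1}$.

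\paragraph{Duality.}
Write $q=\sum_{|a|\le r}c_aL_a$ and $\mathsf Rq=\sum_bc_b^\gamma L_b$. Put $F_\gamma(z)=\sum_b\overline{c_b^\gamma}z^b$ and $\mathcal N=\E\norm{\mathsf Rq}_*^2=\E\norm{F_\gamma}_{H^2}^2$. Comparing coefficients in $\mathsf R\mathcal L_z=\Omega_\gamma\mathcal L_w$ gives
\[
 \mathcal N=\sum_{|a|\le r}c_a\,[z^a]\,\E\big[\Omega_\gamma(z)F_\gamma(w(z))\big].
\]
Littlewood's subordination theorem says that composition with a holomorphic self-map of the disc fixing $0$ is a contraction of $H^2$ \citep{duren1970}. Applied in each variable, it shows that $G_\gamma(z)=F_\gamma(w(\rho z))$ satisfies $\norm{G_\gamma}_{H^2}\le\norm{F_\gamma}_{H^2}$. Now use Cauchy--Schwarz in $a$, Parseval's identity on the torus of radius $\rho^2$, and Cauchy--Schwarz in $\gamma$. Together with \eqref{eq:weight} and \eqref{eq:circle}, they give
\[
 \mathcal N^2\le\norm q_*^2\,\rho^{-4r}\int_{\T^{k+1}}\E|\Omega_\gamma(\rho^2\zeta)|^2\ \E|G_\gamma(\rho\zeta)|^2
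 \le\norm q_*^2\,\rho^{-4r}(1+C\tau)^{k+1}\mathcal N .
\]
This proves \eqref{eq:Rbound}. For $\gamma=0$, take $|\epsilon|=\epsilon_0$, replace \eqref{eq:weight} by $|\Omega_0|\le C^{k+1}$, and use $j\le M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Assume $p\ne0$. Let $H_l=\{g\in\R^{k+1}:|g|=l\}$, and let $\widehat p$ be a polynomial of degree at most $r$ that equals $p(g/n)$ on $H_n$. Index the box $j_1<\dots<j_k$ by the numbers of skipped intervals,
\[
 m=(j_1-1,\ j_2-j_1-1,\ \dots,\ n-j_k).
\]
These are the $\binom nk$ nonnegative integer points of $H_{n-k}$, and the average of $p$ over the box is $\mathsf A\widehat p(m)$.

\paragraph{An exact inverse.}
If $m$ is multinomial with $n-k$ trials and probabilities $g$, and $q$ is homogeneous of degree $r$, then
\begin{equation}\label{eq:multinomial}
 \E[\mathsf Bq(m)\mid g]=(n-k)_r\,q(g).
\end{equation}
Since $n-k\ge r$, the map $q\mapsto\mathsf Bq|_{H_{n-k}}$ is injective. By a dimension count, there is such a $q$ with $\mathsf Bq=\mathsf A\widehat p$ on $H_{n-k}$. In degree at most $r$, the operator $\mathsf A$ maps the polynomials vanishing on $H_n$ injectively into those vanishing on $H_{n-k}$, and hence onto them. Thus $\widehat p=\mathsf A^{-1}\mathsf Bq$ on $H_n$.

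If $g$ is uniform on $\Delta_k$, then $m$ is uniform over the boxes. Jensen's inequality in \eqref{eq:multinomial} gives
\begin{equation}\label{eq:qD}
 n^{2r}\int_{\Delta_k}q^2\le\frac{n^{2r+k}}{(n)_k\,(n-k)_r^2}D_{\pi_n}(p)\le\Big(\frac{n^M}{(n)_M}\Big)^2D_{\pi_n}(p)\le e^{2M^2/n}D_{\pi_n}(p).
\end{equation}
The last step uses $-\sum_{j<M}\log(1-j/n)\le-n\int_0^{M/n}\log(1-u)\,\dif u\le M^2/n$.

\paragraph{Summing the components.}
Put $n_\gamma=n-|\gamma|\in(0,n]$. The map $g\mapsto(\gamma+n_\gamma g)/n$ sends $\Delta_k$ onto $T(\gamma/n)$, with Jacobian at most one. By \eqref{eq:components}, it pulls $p$ back to $\sum_jn_\gamma^{r-j}q_j^\gamma$. A homogeneous $u$ of degree $l$ satisfies $\norm u_*^2=(k+2l)!\int_{\Delta_k}u^2$, and $(k+2r)!/(k+2r-2j)!\le(2M)^{2j}$. Hence \eqref{eq:mixture} and Minkowski's inequality give
\begin{equation}\label{eq:S}
 Q_p(1/n)\le S^2n^{2r}\int_{\Delta_k}q^2,\qquad
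 S=1+\sum_{j=1}^r\Big(\frac{2M}n\Big)^j\frac{(\E\norm{q_j^\gamma}_*^2)^{1/2}}{\norm q_*}.
\end{equation}
Let $C_0=4/\epsilon_0$ and $n\ge C_0M$. Apply Lemma~\ref{lem:laguerre} with $\epsilon=\max\{4M/n,\ \epsilon_0/(M\sqrt\Lambda)\}$. Then $\log(1/\epsilon)\le C\Lambda$, and summing the geometric series yields
\[
 S\le1+\frac{4M}{n\epsilon}\,e^{Cv},\qquad v=M\epsilon\sqrt\Lambda\ge\epsilon_0 .
\]
If $\epsilon=4M/n$, then $S\le2e^{Cv}$, and the factor $2$ can be absorbed in the exponent because $v\ge\epsilon_0$. Otherwise $v=\epsilon_0$ and $S\le1+CM^2\sqrt\Lambda/n$. In both cases $S\le\exp(CM^2\sqrt\Lambda/n)$, and \eqref{eq:qD} proves the first claim.

With $\gamma=0$, the same argument gives \eqref{eq:S} with $Q_p(0)$ on the left and $S\le e^{CM}$. This proves the second claim.
\end{proof}

\section{Construction of the Nearly Extremal Functional}\label{app:extremal}

\begin{proof}[Proof of Lemma~\ref{lem:extremal}]
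All inequalities below are asserted for sufficiently large $\Lambda$. Note that $M\ge e^{\Lambda-1}$. Put
\[
 \eta=1/\Lambda,\qquad m=\lfloor\eta^3M\rfloor,\qquad R=(1-4\eta)M,\qquad b=\eta^3\min\{n,M^2\}=\eta^3Me^{\Lambda-1}.
\]

\paragraph{A logarithmic profile.}
We use a smooth version of the truncated logarithm of \citet{moser1971}. For $a\in[\Lambda M,\Lambda^3M]$, let
\[
 \phi(x)=\int_a^be^{-ux}\frac{\dif u}u,\qquad L=\phi(0)=\log\frac ba,\qquad
 Z=\int_0^\infty\phi^2=\iint_{[a,b]^2}\frac{\dif u\,\dif v}{uv(u+v)} .
\]
Then $\Lambda-C\log\Lambda\le L\le\Lambda$ and $c\le aZ\le2$. The quantity $m(L+1)/Z$ is at most $C\eta M^2$ at the left endpoint of the range of $a$, and at least $c\Lambda M^2$ at the right endpoint. We can therefore fix $a$ such that
\begin{equation}\label{eq:budget}
 m(L+1)/Z=(1-\eta)R^2 .
\end{equation}
On $\R_+^m$, put $F(x)=\prod_i\phi(x_i)$ and $X=\sum_ix_i$. We measure symmetric functions in the norm
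\[
 \norm E_\dagger^2=Z^{-m}\int E^2+Z^{1-m}L^{-2}\sup_{x_1}\int E^2\,\dif x_2\cdots\dif x_m,
\]
for which $\norm F_\dagger^2=2$. Since $u+v-a\ge(u+v)/2$ on $[a,b]^2$, we have $\int e^{ax}\phi^2\le2Z$. Also $\phi(x)\le Le^{-ax}$. Using $\one_{X>\eta}\le e^{a(X-\eta)}$ and $a\eta\ge M$, we get
\begin{equation}\label{eq:tail}
 \norm{F\one_{X>\eta}}_\dagger^2\le2^{m+1}e^{-M}.
\end{equation}

\paragraph{Removing high frequencies.}
Let $\mathrm J_0$ be the Bessel function. The Hankel transform, with kernel $\mathrm J_0(2\sqrt{xy})$, is unitary on $L^2(\R_+)$ and maps $e^{-vy}$ to $v^{-1}e^{-x/v}$. So $\phi$ is the transform of $\widetilde\phi(y)=\int_{1/b}^{1/a}e^{-vy}\dif v$. Direct integration gives
\[
 \int\widetilde\phi=L,\qquad\int e^{y/(2b)}\widetilde\phi\le L+1,\qquad\int y\widetilde\phi^2=\log\frac{(a+b)^2}{4ab}\le L .
\]
Since $y\widetilde\phi\le e^{-y/b}$ and $e^u\le1+u+u^2e^u/2$ for $u\ge0$, it follows that $\int e^{y/b}\widetilde\phi^2\le Z+(L+1)/b$. Define
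\[
 F_1(x)=\int_{y\in\R_+^m,\ |y|\le R^2}\prod_i\mathrm J_0(2\sqrt{x_iy_i})\,\widetilde\phi(y_i)\,\dif y .
\]
By unitarity, the bound $\one_{|y|>R^2}\le e^{(|y|-R^2)/b}$ and \eqref{eq:budget}, we have $\int(F-F_1)^2\le Z^me^{-\eta R^2/b}$. For fixed $x_1$, use $|\mathrm J_0|\le1$ and Minkowski's inequality in $y_1$, and argue as before in the other variables. This gives
\[
 \int(F-F_1)^2\,\dif x_2\cdots\dif x_m\le(L+1)^2Z^{m-1}e^{-\eta R^2/b}.
\]
Hence
\begin{equation}\label{eq:frequency}
 \norm{F-F_1}_\dagger^2\le5e^{-\eta R^2/b}.
\end{equation}

\paragraph{Passing to a polynomial.}
If a function is analytic and bounded by $K$ in the Bernstein ellipse with parameter $\rho$, its Chebyshev truncation of degree $l$ has error at most $2K\rho^{-l}/(\rho-1)$ on $[-1,1]$ \citep[Theorem~8.2]{trefethen2013}. Let $r_1=\lceil(1-3\eta)M\rceil$ and apply this to $\cos(2Ru)$ with $\rho=e^\eta$. We obtain an even polynomial $T$ of degree at most $2r_1$ with
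\[
 \sup_{|u|\le2R}|T(u)-\cos u|\le\frac2\eta e^{2R\sinh\eta-2r_1\eta}\le\frac2\eta e^{-\eta^2M}=:\delta_1 .
\]
For independent uniform angles $\Theta_i$,
\[
 \prod_i\mathrm J_0(2\sqrt{x_iy_i})=\E\cos\Big(2\sum_i\sqrt{x_iy_i}\cos\Theta_i\Big).
\]
Let $F_2$ be obtained from $F_1$ by replacing the outer cosine with $T$. Odd powers of $\cos\Theta_i$ have mean zero, so $F_2$ is a symmetric polynomial in $x$ of degree at most $r_1$. For $X\le1$ the argument of $T$ lies in $[-2R,2R]$, so $|F_2-F_1|\le\delta_1L^m$. Since $mZ\ge c\eta^6$,
\begin{equation}\label{eq:poly}
 \norm{(F_2-F_1)\one_{X\le1}}_\dagger^2\le\delta_1^2\sum_{j=m-1}^m\frac{(L^2/Z)^j}{j!}\le\delta_1^2e^{C\eta^3M\log\Lambda}\le e^{-\eta^2M}.
\end{equation}

Let $V$ be the Taylor polynomial of $(1-X)^{-m/2}$ of degree $\lfloor\eta M\rfloor$, and put $\vartheta=V(X)(1-X)_+^{m/2}$. The Taylor coefficients are positive, so $0\le\vartheta\le1$. Comparing the tail of the series with its sum at $1/2$ gives $1-\vartheta\le2^{m/2-\eta M}$ for $X\le\eta$. Put $G=F_2\vartheta$. Then
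\[
 |G-F|\le|F_2-F_1|\one_{X\le1}+|F_1-F|+2^{m/2-\eta M}F+F\one_{X>\eta}.
\]
Let $\Gamma=\max\{1,M^2/n\}=Me^{1-\Lambda}$. Both $\eta R^2/b$ and $\eta^2M$ are at least $c\Lambda^2\Gamma$. By \eqref{eq:tail}--\eqref{eq:poly},
\begin{equation}\label{eq:delta}
 \delta:=\norm{G-F}_\dagger+\norm{F\one_{X>\eta}}_\dagger\le e^{-c\Lambda^2\Gamma}.
\end{equation}

\paragraph{The functional.}
On $\Delta_{2m}$, set $x_i=t_{2i}-t_{2i-1}$ and $p=F_2(x)V(X)$. Define
\[
 f=I_{2m}\big(p\,\mathsf a^{\otimes m}\big),\qquad\mathsf a=(e_1\otimes e_2-e_2\otimes e_1)/\sqrt2 .
\]
Since $2m+r_1+\eta M\le M$, we have $f\in\mathcal S_M$.

Fix a grid with $n$ steps. By antisymmetry, $\Pi$ annihilates the kernel on every cell in which some pair $t_{2i-1},t_{2i}$ shares an interval. On the other cells, every segment $[t_{2i-1},t_{2i}]$ contains an interior node, and $\Pi$ is a contraction. The placements of $m$ labeled disjoint segments of lengths $x_1,\dots,x_m$ in $[0,1]$, in any order, have volume $(1-X)^m$. Let $\varpi(x)$ be the fraction of placements in which every segment contains an interior node. Because $p$ is symmetric in $x$,
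\[
 m!\,\norm f^2=\int G^2,\qquad m!\,\norm{\E_\pi f}^2\le\int G^2\varpi .
\]
Put $n'=(1+2\eta)n$ and $H(x)=\prod_i\min\{1,n'x_i\}$. Suppose $X\le\eta$, and let $\mathcal I=\{i:n'x_i<1\}$. Keep the disjointness constraint only for the segments outside $\mathcal I$, and the node constraint only for those in $\mathcal I$. Since $m/n\le\eta^3$,
\[
 \varpi(x)\le\frac{\big(1-\sum_{i\notin\mathcal I}x_i\big)^{m-\#\mathcal I}\prod_{i\in\mathcal I}nx_i}{(1-X)^m}
 \le\prod_{i\in\mathcal I}\frac{nx_i}{1-X}\exp\Big(\frac{mx_i}{1-X}\Big)\le H(x).
\]
With $\mathsf w=(1-H)\one_{X\le\eta}$, it follows that
\begin{equation}\label{eq:AB}
 \frac{\norm{\E_\pi f}^2}{\norm f^2}\le\frac B{A+B},\qquad A=Z^{-m}\int G^2\mathsf w,\quad B=Z^{-m}\int G^2(1-\mathsf w).
\end{equation}

\paragraph{Evaluating the loss.}
Let $\theta=mZ^{-1}\int(1-n'x)_+\phi^2$. Then $Z^{-m}\int F^2H=(1-\theta/m)^m\le e^{-\theta}$. On $[0,1/n']$ we have $L\ge\phi(x)\ge L-bx\ge L-1$, so
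\[
 \frac{m(L-1)^2}{2n'Z}\le\theta\le\frac{mL^2}{2n'Z}.
\]
By \eqref{eq:budget}, this gives
\begin{equation}\label{eq:theta}
 \frac{M^2}{2n}(\Lambda-C\log\Lambda)\le\theta\le\frac{M^2}{2n}\Lambda .
\end{equation}
Next, $1-H\le\min\{1,\sum_i(1-n'x_i)_+\}$. Hence every symmetric $E$ satisfies
\[
 Z^{-m}\int E^2(1-H)\le\min\{1,2\theta\}\norm E_\dagger^2\le4(1-e^{-\theta})\norm E_\dagger^2 .
\]
Apply this to $G-F$ and $F\one_{X>\eta}$, and note that $1-\mathsf w\le H+\one_{X>\eta}$. The triangle inequality gives
\[
 \sqrt A\ge(1-2\delta)\sqrt{1-e^{-\theta}},\qquad\sqrt B\le e^{-\theta/2}+\delta .
\]
In particular $f\ne0$. By \eqref{eq:delta} and \eqref{eq:theta}, $\delta e^{\theta/2}\le\eta^2$. Convexity of the exponential then yields
\[
 1+A/B\ge1+(1-\eta)(e^\theta-1)\ge e^{(1-\eta)\theta}.
\]
Together with \eqref{eq:AB} and \eqref{eq:theta}, this proves the lemma.
\end{proof}

\section{Proofs of the Propositions}\label{app:consequences}

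\begin{proof}[Proof of Proposition~\ref{prop:icl}]
(1) The query is independent of the demonstrations, so no prediction has error below $\norm{f-\E_\pi f}^2$. Take a centered $f$ that attains $\kappa$.

(2) The estimator is unbiased, since $\E[Y\vpsi_\pi]=\mG_\pi\vbeta$. By \eqref{eq:gram}, its error is at most $(\kappa N)^{-1}\sum_{j=1}^P\E[Y^2u_j^2]$, where the $u_j$ are the coordinates of $\mG_\pi^{-1/2}\vpsi_\pi$. Each $u_j$ has norm one. Every $u$ in the first $M+1$ Wiener chaoses satisfies $\E u^4\le9^M\norm u^4$ \citep[Chapter~5]{janson1997}. Hence $\E[Y^2u_j^2]\le\sigma^2+9^M\norm f^2$. If $n<M$, the Gaussian variable $f=\int p\,\dif W^1$ from the proof of Theorem~\ref{thm:main}(1) is symmetric and independent of the observations.

(3) The model $(W,Y)$ with $Y=\theta f+\xi$ is differentiable in quadratic mean at $\theta=0$, with score $fY/\sigma^2$. This property passes to any statistic, and the new score is the conditional expectation of the old one \citep{lecam1988}. On the grid the score is therefore $(\E_\pi f)Y/\sigma^2$, with variance $I=\norm{\E_\pi f}^2/\sigma^2$. By local asymptotic normality \citep[Theorem~7.2]{vaart1998} and Le Cam's third lemma, the log-likelihood ratio of the two tasks tends in law to $\mathcal N(\pm2I,4I)$ under $\theta=\pm N^{-1/2}$. The least average error thus tends to $\Phi(-\sqrt I)$. With continuous observation, $I=\norm f^2/\sigma^2$.
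\end{proof}

The remaining proofs use the Fej\'er polynomial $\mathcal K_j$ of degree $j-1$, defined by
\[
 \mathcal K_j(\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2=1-\frac2{j^2}\sum_{u,v=1}^j\sin^2((u-v)\theta).
\]
On $[0,1]$ it satisfies $0\le\mathcal K_j(x)\le\min\{1,(j^2x)^{-1}\}$ and $1-\mathcal K_j(x)\le Cj^2x$. In particular, $\int_0^1\mathcal K_j^2\le2/j^2$ and $\int_0^1\mathcal K_j^4\ge c/j^2$. For $j\ge2$ we also have $1-\mathcal K_j(x)\ge c\min\{1,j^2x\}$. This follows from the second formula when $j\theta\le\pi/2$, and from the first otherwise.

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
For $d=1$, the operator $\Pi$ only averages over cells. Extend a kernel $p$ symmetrically to $[0,1]^k$; the extension is Lipschitz. The Poincar\'e inequality on cubes of side $1/n$ gives
\[
 \int_{\Delta_k}(p-\Pi p)^2\le n^{-2}\sum_{l=1}^k\int_{\Delta_k}(\partial_{t_l}p)^2\le4n^{-2}\sum_{i=0}^k\int_{\Delta_k}u_i^2,
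\]
where $u_i=(v_i-t)\cdot\nabla p$, so that $\partial_{t_l}p=u_{l-1}-u_l$. The integral $G(x)$ of $u_i^2$ over the slice $g_i=x$ is a nonnegative polynomial on $[0,1]$ of degree at most $2M$. Markov's inequality gives $\max G\le CM^2\int G$. So at least half of its mass lies in $x\ge c/M^2$, and $\int G\le CM^2\int xG$. By \eqref{eq:bernstein}, the display is at most $CM^4n^{-2}\int p^2$. This proves the lower bound.

For the upper bound, take $f=\int\mathcal K_j^2\,\dif W$ with $j=\lceil M/2\rceil$. Then $\norm f^2\ge c/j^2$ and $\norm{\E_{\pi_n}f}^2\le n(\int\mathcal K_j^2)^2\le4n/j^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
(1) As in Lemma~\ref{lem:chaos},
\[
 \vbeta^\top\vpsi(X^\pi)=\sum_k\int_{\Delta_k}\big\langle p_k,\dot X^\pi_{t_1}\otimes\dots\otimes\dot X^\pi_{t_k}\big\rangle,\qquad\deg p_k\le M-k,
\]
and $\vbeta\mapsto(p_k)$ is a bijection. This is a polynomial in the increments. If it vanishes almost surely, it vanishes identically. Its coefficients on products of increments from distinct intervals are the box averages of the entries of $p_k$. For $n\ge M$, Lemma~\ref{lem:boxes} gives $\vbeta=0$. For $n<M$, a nonzero $p_1$ with mean zero on every interval gives a linear relation.

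(2) Let $f$ be the It\^o integral $\int_{\Delta_2}\mathcal K_{M-1}(t_2-t_1)\,\dif W^1_{t_1}\dif W^1_{t_2}$, so that $\norm f\le C/M$. It equals the Stratonovich integral with the same kernel, minus $1/2$, and this identifies $\vbeta$. We have $\E f=0$, whereas
\[
 \E\,\vbeta^\top\vpsi(W^{\pi_n})=\int_0^1\big(\mathcal K_{M-1}(u/n)-1\big)(1-u)\,\dif u\le-c\min\{1,M^2/n\}.
\]
The $L^2$ error is at least the absolute value of this bias.
\end{proof}

\end{document}
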